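# Sequential profile reweighting for ultra-high-dimensional partially linear models: near-minimax screening of typical supports on every design

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We propose sequential profile reweighting (SPR), a screening method for partially linear models that needs no eigenvalue condition. We assume normal errors of known variance $\sigma^2$, a nonparametric part that profiling removes up to the noise level, and $s$ relevant predictors placed uniformly at random among $p$, with signal-to-noise ratios at most $B$. The running time is polynomial in $n$, $p$ and $B$. Let $d$ be $s^2$ times logarithmic factors, or $s^3$ times such factors if the coefficients may depend on the whole support. Suppose that some rule, of any computational cost, screens all $d$-sparse vectors of a given signal strength down to $m\ge d$ predictors on the design at hand. We prove that SPR then screens down to $m^{1+o(1)}$ predictors once the signal is larger by a factor $O(\sqrt{\ln\ln p})$. In ultra-high dimension, SPR also retains each relevant predictor whose effect, after regression on any $O(d)$ other predictors, has norm above $(1+\epsilon)\sigma\sqrt{2\ln p}$. The constant 2 cannot be lowered. Both results have counterparts for exact selection.

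**KEYWORDS** Partially linear model; screening property; collinearity; minimax signal strength; stochastic localisation; ultra-high-dimensional data

## 1. Introduction

When predictors far outnumber observations, an analysis usually starts by discarding most of them. Fan and Lv (2008) did this by ranking marginal correlations. Wang (2009) showed that forward regression can also find predictors that are marginally uncorrelated with the response, and Luo and Chen (2014) developed the related sequential Lasso. Sharper analyses of greedy selection are due to Zhang (2011) and Kozbur (2017). All these guarantees deteriorate as the predictors become collinear, which is common in genomic data.

We study this difficulty in the partially linear model
$$Y=g(U)+X^{\rm T}\beta+\varepsilon, \tag{1}$$
where $g$ is an unknown function, $\beta\in\mathbb R^p$ has at most $s$ nonzero entries, and $\ln p$ may grow like a power of the sample size $n$. Liang, Wang and Tsai (2012) proposed profile forward regression (PFR) for (1), and Li, Li and Tong (2017) proposed the sequential profile Lasso (SPLasso). The screening theorem of Li et al. requires the eigenvalues of the profile covariance matrix to stay away from zero and infinity. Their interest reaches further, since the largest eigenvalue grows with $p$ in both of their simulation designs. Their discussion traces the difference between SPLasso and PFR to one quantity, the length of a predictor after regression on the current model.

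How much signal, then, does a feasible screening method need when nothing is assumed about the correlations? For exhaustive search, Wainwright (2009) and Gao and Aragam (2025) determined the order of the exact selection threshold over classes of Gaussian designs. If ${\rm NP}\not\subset{\rm P/poly}$, polynomial-time selectors lose a restricted eigenvalue factor in the worst case (Gao & Aragam, 2025; Zhang, Wainwright, & Jordan, 2014). Positive results have used structure in the design, such as low coherence (Candès & Plan, 2009), a sparse Gram matrix (Ji & Jin, 2012), or a few outlying eigenvalues or latent factors (Kelner, Koehler, Meka, & Rohatgi, 2023, 2024).

The closest work is that of Chandrasekaran, Meka and Stavropoulos (2025), from whom we take the setting of an arbitrary design and a random support. For signals of unit mean square and a fixed failure probability, they obtain in polynomial time a mean squared prediction error of order $\sigma s(s+\sqrt{\ln p})/\sqrt n$, up to a doubly logarithmic factor in the condition number. They allow sub-Gaussian errors and exponentially large coefficients, which we do not. Their theorem concerns prediction, and its error bound is far above the level at which individual predictors become detectable.

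We show that in this setting, with normal errors of known variance, computation costs almost nothing in signal strength. The main price is that the comparison is made at roughly the squared sparsity.

- Theorem 3.1 compares SPR with the best possible screening rule *for the same design*. No eigenvalue or other summary of the design appears in it.
- Theorem 3.2 gives an explicit threshold for each predictor, with a sharp leading constant in ultra-high dimension.
- Theorem 3.3 treats exact selection.

Section 2 defines the procedure, and Section 3 states its properties. Section 4 gives two analytic examples, and Section 5 discusses the limitations. The theorems are proved in the Appendices.

## 2. Sequential profile reweighting

We condition on the covariates and write $Y\in\mathbb R^n$ for the response vector and $x_1,\ldots,x_p$ for the predictor columns. Let $\mathcal M_{\mathcal T}=\{j:\beta_j\ne0\}$ and $\beta_{\min}=\min_{j\in\mathcal M_{\mathcal T}}|\beta_j|$. We identify $g$ with the vector $(g(U_i))_{i\le n}$.

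Let $\mathcal V\subset\mathbb R^n$ be a linear space used to approximate $g$, such as the step functions or splines evaluated at the $U_i$. A tilde denotes projection onto $\mathcal V^\perp$, which we identify with $\mathbb R^{n'}$. Model (1) becomes
$$\tilde Y=\tilde X\beta+\tilde g+\tilde\varepsilon. \tag{2}$$
For a model $\mathcal M$, let $Q_{\mathcal M}$ be the projection onto the orthogonal complement of $\{\tilde x_j:j\in\mathcal M\}$. Put $u_j=\tilde x_j/\|\tilde x_j\|$, or $u_j=0$ if $\tilde x_j=0$.

The inputs are $\sigma$, $s$, a bound $B\ge3$ and a level $\delta\le1/10$, with $p\ge2s/\delta$. Define
$$H=\Big\{\sqrt{2\ln p}+\sqrt{2\ln(s/\delta)}\Big\}^2,\qquad\text{so that }16<H\le8\ln p. \tag{3}$$
Let $\mathcal B$ consist of the numbers $\pm(1+H^{-1/2})^k$, $k=0,1,\ldots$, up to and including the first power that is at least $B$. Put $G=|\mathcal B|\le4\sqrt H\ln B$ and $\ell=\ln(pG)$. Each pair $a=(j,b)$ with $b\in\mathcal B$ defines a candidate effect $\phi_a=bu_j$. The number of rounds is $N=2\lceil200sB^2\ln(pB)\rceil$, and the parameter $\lambda$ is given in (4) below.

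**[S1]** Draw independent $\zeta_1,\ldots,\zeta_N\sim N(0,I)$ with average $\bar\zeta$, and put $y_k=\tilde Y/\sigma+\sqrt N(\zeta_k-\bar\zeta)$. Give every candidate the weight $w_a=\lambda/p$.

**[S2]** In round $k=1,\ldots,N$, use the current weights to form
$$v_{jk}=\sum_{b\in\mathcal B}b^2w_{(j,b)},\qquad C_k=I+\sum_jv_{jk}u_ju_j^{\rm T}.$$
Draw $\eta_k\sim N(0,N(C_k-I))$ and multiply each $w_a$ by
$$\exp\Big[N^{-1}\Big\{\phi_a^{\rm T}C_k^{-1}(y_k+\eta_k)-\tfrac12\phi_a^{\rm T}C_k^{-1}\phi_a\Big\}\Big].$$

**[S3]** For each predictor, report
$$R_j=\frac2N\sum_{k>N/2}\tilde x_j^{\rm T}C_k^{-1}\tilde x_j,\qquad \pi_j=\frac1N\sum_{k=1}^Nv_{jk}\,u_j^{\rm T}C_k^{-1}u_j .$$
A small $R_j$ or a large $\pi_j$ marks predictor $j$ for retention. The *rank* of $j$ is the number of indices $l$ with $R_l\le R_j$.

Each round takes $O(n^2p+n^3+pG)$ arithmetic operations. By Lemma A.1, $C_k^{-1}$ is the mean of $Q_{\mathcal M}$ over a random model $\mathcal M$. Thus $\pi_j$ is an inclusion probability, and $R_j$ averages the quantity $\tilde x_j^{\rm T}Q_{\mathcal M}\tilde x_j$ that separates SPLasso from PFR. Here that quantity is itself the screening statistic.

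Several ingredients are borrowed. Step S1 is Gaussian data splitting (Rasines & Young, 2023). Matrices of the form $C_k$ occur in sparse Bayesian learning (Tipping, 2001), and finding a small set by repeated reweighting goes back to Clarkson (1995). On pure noise, Step S2 is a regularised form of the stochastic localisation of Eldan (2013), and our entropy bound follows an idea of Eldan (2020). We drive this process with the data and show that it localises on all the relevant effects at once.

## 3. Theoretical properties

We use the following conditions.

**(C1)** The errors are independent $N(0,\sigma^2)$ variables, independent of $\beta$, and $\sigma$ is known.

**(C2)** The function $g$ is nonrandom and $\|\tilde g\|\le\sigma$.

**(C3)** The indices $J_1,\ldots,J_s$ are drawn uniformly without replacement from $\{1,\ldots,p\}$. We have $\beta_{J_i}=\gamma_i$ with $|\gamma_i|\,\|\tilde x_{J_i}\|\le B\sigma$, and all other coefficients vanish.

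**(C4)** Either (a) each $\gamma_i$ is a function of $J_i$ alone, for example an arbitrary unknown constant, or (b) the $\gamma_i$ are arbitrary functions of $(J_1,\ldots,J_s)$.

If $g$ is Lipschitz on $[0,1]$ and $\sigma$ is fixed, step functions on $O(\sqrt n)$ intervals satisfy (C2). No smoothness of ${\rm E}(X\mid U)$ is needed. Bounded coefficients and standardised predictors give $B=O(\sqrt n)$. Some $\gamma_i$ may be zero, so $s$ is only an upper bound on the sparsity. We take
$$\lambda=\begin{cases}200\,s^2H/\delta&\text{under (C4a)},\\ 10^4s^3G\ell/\delta&\text{under (C4b)},\end{cases}\qquad D=40\lambda G\ell,\qquad d=\lceil16D\rceil. \tag{4}$$
Hence $d=O(\delta^{-1}s^2\ell^{5/2}\ln B)$ under (C4a), and $d=O(\delta^{-1}s^3\ell^3\ln^2B)$ under (C4b).

Our benchmarks are minimax signal levels of the given design. Let $\Theta(k,b)$ be the set of pairs $(\beta,g)$ such that $g\in\mathcal V$ and $\beta$ has at most $k$ nonzero entries, each of modulus at least $b$. A *rule* is any randomised map from $Y$ to models. It may use the design, $\sigma$, $b$ and unlimited computation.

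- $\beta_{\rm scr}(k,m)$ is the infimum of the $b>0$ for which some rule returns at most $m$ predictors and covers $\mathcal M_{\mathcal T}$ with probability at least $1/2$ throughout $\Theta(k,b)$.
- $\beta_{\rm sel}(k)$ is the infimum of the $b>0$ for which some rule returns exactly $\mathcal M_{\mathcal T}$ with probability at least $3/4$ throughout $\Theta(k,b)$.

Both are proportional to $\sigma$, and they are infinite if no such rule exists. In the theorems, probabilities refer to the support, the errors and the randomness of SPR.

**Theorem 3.1.** *Let the design be arbitrary, assume (C1)–(C4), and fix an integer $m\ge d$. With probability at least $1-9\delta$, the following holds for every $K\ge32\ln H$. Each relevant predictor with*
$$\beta_j^2\ge K\,\beta_{\rm scr}(d,m)^2$$
*has rank at most $5m^{1+132/K}$.*

Since $\ln H=O(\ln\ln p)$, a loss of $O(\sqrt{\ln\ln p})$ in signal strength gives a list of $m^{1+o(1)}$ predictors. Taking $K=132\ln m$ gives a list of at most $14m$. When $\ln p$ and $m$ are powers of $n$, either loss is $O(\sqrt{\ln n})$, so SPR attains the benchmark's signal exponent on every design. The ranking is computed without knowledge of $m$ or $\beta_{\rm scr}$.

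Under (C4b) we may assign to each support its least favourable coefficients. Markov's inequality then shows that, outside a fraction $3\sqrt\delta$ of the supports, the failure probability is at most $3\sqrt\delta$ for every admissible coefficient vector.

For an explicit threshold, define
$$\rho_j(m)=\min\{\|Q_{\mathcal M}\tilde x_j\|:\ j\notin\mathcal M,\ |\mathcal M|\le m\}.$$

**Theorem 3.2.** *Let the design be arbitrary, assume (C1)–(C4), and put $m=D/\epsilon$ with $0<\epsilon<1/2$. With probability at least $1-7\delta$, the model $\{j:\pi_j\ge\epsilon\}$ has at most $m$ elements and contains every $j$ for which*
$$\sqrt{1-2\epsilon}\;|\beta_j|\,\rho_j(m)\ge\sigma\Big\{\sqrt{2\ln p}+\sqrt{2\ln(s/\delta)}\Big\}. \tag{5}$$

The right side of (5) has the form of the exact recovery boundary for orthogonal designs (Butucea, Ndaoud, Stepanova, & Tsybakov, 2018). It contains no power of $s$ and no condition number. The guarantee applies to each predictor separately, so other relevant predictors may be weak or unidentifiable.

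It remains to choose a final model. Fix $0<\alpha\le1/2$, draw $\zeta\sim N(0,I)$ and put
$$Y'=\tilde Y+\sigma\sqrt{\alpha/(1-\alpha)}\,\zeta,\qquad Y''=\tilde Y-\sigma\sqrt{(1-\alpha)/\alpha}\,\zeta .$$
Given $\beta$, these vectors are independent, with error variances $\sigma^2/(1-\alpha)$ and $\sigma^2/\alpha$. Run SPR on $Y'$, with its own noise level, to obtain a model $\mathcal M$. Let $\widehat{\mathcal M}$ consist of the $j\in\mathcal M$ with
$$\|Q_{\mathcal M\setminus\{j\}}Y''\|^2-\|Q_{\mathcal M}Y''\|^2>\kappa^2,\qquad \kappa=\sigma\Big\{1+\sqrt{2\alpha^{-1}\ln(2|\mathcal M|/\delta)}\Big\}.$$

**Theorem 3.3.** *Let the design be arbitrary and assume (C1)–(C4). Each of the following implications holds with probability at least $1-10\delta$.*

*(i) Take $\alpha=1/2$, and let $\mathcal M$ contain the predictors of rank at most $14d$. If $\beta_{\min}\ge17\sqrt{\ln d}\;\beta_{\rm sel}(14d)$, then $\widehat{\mathcal M}=\mathcal M_{\mathcal T}$.*

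*(ii) Take $\alpha=\epsilon<1/3$, $m=D/\epsilon$ and $\mathcal M=\{j:\pi_j\ge\epsilon\}$, and suppose that $32\ln(2m/\delta)\le\epsilon H$. If $(1-3\epsilon)\beta_j^2\rho_j(m)^2\ge\sigma^2H$ for all $j\in\mathcal M_{\mathcal T}$, then $\widehat{\mathcal M}=\mathcal M_{\mathcal T}$.*

## 4. Examples

Both examples are analytic. We fix $\sigma$, take $\delta=1/\ln n$ and let $n\to\infty$.

**Example 4.1 (arbitrary covariance and sharpness of the constant).** Let the rows be independent copies of $X={\rm E}(X\mid U)+X^*$, where $X^*\sim N(0,\Sigma)$ is independent of $U$ and $\Sigma$ is arbitrary. Let $\omega_j^2$ be the variance of $X_j^*$ given the other coordinates. Let $\mathcal V$ depend only on the $U_i$ and have dimension $o(n)$.

Suppose that $s\le n^{\xi_0}$, $\ln p\le n^\xi$ and $\ln n=o(\ln p)$. Suppose also that, with probability tending to one, (C1)–(C4) hold given the covariates, with $B$ a power of $n$. Finally, assume $2\xi_0+7\xi/2<1$ under (C4a), or $3\xi_0+4\xi<1$ under (C4b). Then, for any fixed $c>0$ and a small enough $\epsilon$, the procedure of Theorem 3.3(ii) is selection consistent if
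$$\min_{j\in\mathcal M_{\mathcal T}}n\beta_j^2\omega_j^2\ge(2+c)\sigma^2\ln p. \tag{6}$$

To see this, note that $H=(2+o(1))\ln p$, $\ln(2m/\delta)=o(H)$ and $m\ln p=o(n)$. Let $\omega_j>0$ and $j\notin\mathcal M$. Given $U$ and the other predictors, $\|Q_{\mathcal M}\tilde x_j\|^2/\omega_j^2$ is noncentral chi-squared with at least $n'-|\mathcal M|$ degrees of freedom. Apply $\Pr(\chi_k^2\le k-2\sqrt{kx})\le e^{-x}$ (Laurent & Massart, 2000) to the at most $(p+1)^{m+1}$ pairs $(j,\mathcal M)$. This gives $\rho_j(m)^2\ge(1-o_P(1))n\omega_j^2$ uniformly in $j$, as required.

The constant 2 is sharp at every level of collinearity. Take $X_j=\sqrt{1-\omega^2}Z_0+\omega Z_j$, with independent standard normal $Z_j$ and any $\omega=\omega_n\in(0,1]$, so that $\omega_j=(1+o(1))\omega$. Let the $\gamma_i$ be nonzero constants with $n\gamma_1^2\omega^2\le(2-c)\sigma^2\ln p$.

Condition on $U$, the $Z$'s and $J_2,\ldots,J_s$. Let $P_j$ be the law of $Y$ when $J_1=j$, and let $P_*$ be the law with the term $\gamma_1\omega Z_j$ removed. Under $P_j$, the log likelihood ratio is $N(a_j^2/2,a_j^2)$, where $\max_ja_j^2\le(2-c/2)\ln p$ with probability tending to one. It therefore exceeds $(1-c/8)\ln p$ with probability $o(1)$. Any rule $\mathcal S$ thus satisfies
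$$P_j(j\in\mathcal S)\le o(1)+p^{1-c/8}P_*(j\in\mathcal S).$$
Averaging over $j$ shows that every rule keeping $p^{o(1)}$ predictors misses $J_1$ with probability tending to one.

**Example 4.2 (a random support does not rescue SPLasso or PFR).** Take $\sigma=1$, $g=0$, $\mathcal V=\{0\}$, $n$ even, $p=\lceil\exp(n^{1/10})\rceil$ and $\omega=n^{-1/3}$. Let $e_0,\ldots,e_{n/2}$ be orthonormal, and put
$$x_j=\sqrt n\,e_j\quad(j\le n/2),\qquad x_j=\sqrt n\big(\sqrt{1-\omega^2}\,e_0+\omega f_j\big)\quad(j>n/2).$$
The $f_j$ are unit vectors orthogonal to the $e$'s, each at distance at least $1/2$ from the span of any $\sqrt n$ others. Random unit vectors have this property, by the union bound of Example 4.1. Let $s=2$ and $(\gamma_1,\gamma_2)=(1,-1)$.

For fixed $\epsilon$ we have $m=o(\sqrt n)$ and $\rho_j(m)^2\ge n^{1/3}/4\gg H$. Hence SPR is selection consistent by Theorem 3.3(ii).

With probability tending to one, $J_1,J_2>n/2$. As long as SPLasso and PFR have chosen only indices $j\le n/2$, both order the remaining predictors by $|x_j^{\rm T}Y|/\sqrt n$. For all $j>n/2$ this score is at most
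$$|e_0^{\rm T}\varepsilon|+2\sqrt n\,\omega^2+\omega\max_l|f_l^{\rm T}\varepsilon|=O_P(1).$$
For $j\le n/2$ the scores are moduli of independent standard normals, and their $k_n$th largest diverges whenever $k_n=o(n)$. So, with probability tending to one, neither method selects a relevant predictor in its first $k_n$ steps.

## 5. Conclusion and discussion

Under (C1)–(C4), a polynomial-time method can screen on any design at nearly the signal level that unlimited computation needs on that design at sparsity $d$. In ultra-high dimension it also reaches the threshold $\sigma\sqrt{2\ln p}$ for each predictor separately.

The comparison has limits. The benchmark must handle all supports of size $d$ and unbounded coefficients, whereas SPR handles most supports of size $s$. The results are informative mainly when $d$ is below $n$. We have not shown that the power of $s$ in $d$, or the factor $\sqrt{\ln\ln p}$, is necessary. The constants are large, and we have not tested the procedure numerically. Normality and a known variance are used to obtain exact likelihood ratios, so the heterogeneous errors raised by Li et al. (2017) are not covered.

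## Appendices

Put $\mu_0=\tilde g/\sigma$, $\mu_i=\gamma_i\tilde x_{J_i}/\sigma$ for $1\le i\le s$, and $\mu=\sum_{i=0}^s\mu_i$. Given the support, the $y_k$ are independent $N(\mu,NI)$ vectors. Given also the earlier rounds, $y_k+\eta_k\sim N(\mu,NC_k)$.

We embed the rounds in continuous time. Let $Z$ be the coordinate process on continuous paths $[0,1]\to\mathbb R^{n'}$, with filtration $\mathcal F_t$. In round $k$, replace $y_k+\eta_k$ by $NC_k^{1/2}\{Z(k/N)-Z((k-1)/N)\}$. Write $C=C(t)=C_k$ for $(k-1)/N<t\le k/N$, and define
$$\langle x,y\rangle_t=\int_0^tx^{\rm T}C^{-1}y\,dr,\qquad L_t(x)=\exp\Big\{\int_0^tx^{\rm T}C^{-1/2}dZ-\tfrac12\langle x,x\rangle_t\Big\}.$$
The processes $w_a(t)=(\lambda/p)L_t(\phi_a)$ equal the weights of SPR at the times $k/N$. They satisfy $dw_a=w_a\phi_a^{\rm T}C^{-1/2}dZ$.

Let $P_\nu$ have density $L_1(\nu)$ with respect to Wiener measure. Since $C\succeq I$, Girsanov's theorem applies, and under $P_\nu$ we have $dZ=C^{-1/2}\nu\,dt+dW$ for a Brownian motion $W$. Thus $P_\mu$ reproduces the law of SPR. Moreover,
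$$\frac{dP_{\nu+x}}{dP_\nu}\Big|_{\mathcal F_t}=L_t(x)e^{-\langle x,\nu\rangle_t}. \tag{A.1}$$
We write $\Pr$ and ${\rm E}$ for the joint law of the support and the path. We repeatedly use the fact that a continuous martingale $M$ with $M_0=0$ and quadratic variation at most $v$ satisfies
$$P\big(\sup M\ge\sqrt{2vx}\big)\le e^{-x}. \tag{A.2}$$

A first hitting time is taken to be $\infty$ if it does not occur in $[0,1]$. Let $\tau_0$ be the first time at which one of the following happens:

- the total weight $\sum_aw_a$ reaches $4\lambda G$;
- $F(t)=\int_0^t\sum_aw_a\phi_a^{\rm T}C^{-1}\phi_a\,dr$ reaches $D/2$;
- some weight has doubled or halved within the current round.

For $t\le\tau_0$,
$$\tfrac12(C-I)\preceq\sum_aw_a\phi_a\phi_a^{\rm T}\preceq2C,\qquad \int_0^t{\rm tr}(I-C^{-1})\,dr\le2F(t)\le D. \tag{A.3}$$
For such $t$, any unit vector $z$ and any numbers $f_a$, the Cauchy–Schwarz inequality gives
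$$\sum_aw_a|f_a|\,|\phi_a^{\rm T}C^{-1/2}z|\le\Big(2\sum_aw_af_a^2\Big)^{1/2}. \tag{A.4}$$

For $1\le i\le s$, put $H_i(t)=\langle\mu_i,\mu_i\rangle_t$. The interference on effect $i$ is
$$A_i(t)=\int_0^t|\mu_i^{\rm T}C^{-1}(\mu-\mu_i)|\,dr\ \text{ under (C4a)},\qquad A_i(t)=\sum_{0\le l\le s,\ l\ne i}\int_0^t|\mu_i^{\rm T}C^{-1}\mu_l|\,dr\ \text{ under (C4b)}.$$
Let $\tau$ be the earlier of $\tau_0$ and the first time that some $H_i$ reaches $H$ or some $A_i$ reaches 1. For each support, $\tau$ is a functional of the path. For $t\le\tau$ we have $\langle\mu,\mu\rangle_t\le\langle\mu,\mu\rangle_t^{1/2}+s(H+1)$, and therefore
$$\langle\mu,\mu\rangle_t\le3sH,\qquad\langle\mu-\mu_i,\mu-\mu_i\rangle_t\le8sH. \tag{A.5}$$
Finally, under $P_\mu$,
$$\ln L_t(\mu_i)=\tfrac12H_i(t)+\langle\mu_i,\mu-\mu_i\rangle_t+M_i(t), \tag{A.6}$$
where $M_i$ is a continuous martingale with quadratic variation $H_i$.

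### Appendix 1. Some lemmas

The first lemma is known; see Dereziński, Khanna and Mahoney (2020).

**Lemma A.1.** *If $C=I+\sum_jv_ju_ju_j^{\rm T}$ with all $v_j>0$, then some random model $\mathcal M$ satisfies ${\rm E}\,Q_{\mathcal M}=C^{-1}$ and $P(j\in\mathcal M)=v_ju_j^{\rm T}C^{-1}u_j$. In particular, ${\rm E}|\mathcal M|={\rm tr}(I-C^{-1})$.*

*Proof.* Let $T$ have columns $\sqrt{v_j}u_j$. Expansion in principal minors gives $\det C=\sum_{\mathcal M}\det(T_{\mathcal M}^{\rm T}T_{\mathcal M})$. Give each model a probability proportional to its term. Appending a column $x$ to $T$ gives
$$1+x^{\rm T}C^{-1}x=\det(C+xx^{\rm T})/\det C=1+{\rm E}\|Q_{\mathcal M}x\|^2 .$$
Deleting column $j$ gives $P(j\notin\mathcal M)=\det(C-v_ju_ju_j^{\rm T})/\det C=1-v_ju_j^{\rm T}C^{-1}u_j$. □

**Lemma A.2.** *(1) Let $m\ge d$ and $\beta_*=\beta_{\rm scr}(d,m)<\infty$. If $\bar Q={\rm E}\,Q_{\mathcal M}$ for a random model with ${\rm E}|\mathcal M|\le d/2$, then*
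$$\sum_{j=1}^p\exp\big(-2\beta_*^2\,\tilde x_j^{\rm T}\bar Q\tilde x_j/\sigma^2\big)\le5m .$$
*(2) If $\beta_{\rm sel}(k)<\infty$, $|\mathcal M|<k$ and $j\notin\mathcal M$, then $\beta_{\rm sel}(k)\|Q_{\mathcal M}\tilde x_j\|\ge\sigma$.*

*Proof.* For (1), take $b>\beta_*$ and a rule $\mathcal S$ that succeeds on $\Theta(d,b)$. First fix a model with $|\mathcal M|<d$. Give independent $N(0,v)$ coefficients to its predictors and to a basis of $\mathcal V$. Then $Y$ has a law $P^{0}=N(0,\Gamma_v)$. Adding $\beta_j=b$ for some $j\notin\mathcal M$ gives $P^{j}=N(bx_j,\Gamma_v)$.

As $v\to\infty$, the parameter lies in $\Theta(d,b)$ with probability tending to one, and
$$b^2x_j^{\rm T}\Gamma_v^{-1}x_j\to a_j^2:=b^2\|Q_{\mathcal M}\tilde x_j\|^2/\sigma^2 .$$
By the Cauchy–Schwarz inequality,
$$\tfrac14-o(1)\le P^{j}(j\in\mathcal S)^2\le P^{0}(j\in\mathcal S)\exp(b^2x_j^{\rm T}\Gamma_v^{-1}x_j).$$
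Since $\sum_jP^{0}(j\in\mathcal S)\le m$, we get $\sum_{j\notin\mathcal M}e^{-a_j^2}\le4m$. The sum over all $j$ is thus at most $5m$, and this persists as $b\downarrow\beta_*$.

For the random model, $P(|\mathcal M|<d)\ge1/2$. Hence $2\bar Q\succeq{\rm E}(Q_{\mathcal M}\mid|\mathcal M|<d)$, and Jensen's inequality proves (1).

For (2), use the same laws with $b>\beta_{\rm sel}(k)$. An exact selection rule shows that their total variation distance is at least $1/2-o(1)$. By Pinsker's inequality it is at most $a_j/2+o(1)$. Thus $a_j\ge1$. □

**Lemma A.3.** *For $t\le\tau$, $1\le i\le s$, $r\in\{0,1,2\}$ and any vector $z$,*
$$L_t(\mu_i)|\mu_i^{\rm T}z|^r\le\frac{2p}\lambda\sum_{b\in\mathcal B}w_{(J_i,b)}|\phi_{(J_i,b)}^{\rm T}z|^r .$$

*Proof.* Write $\mu_i=b_0u$ with $u=u_{J_i}$ and $|b_0|\le B$, and put $q=\langle u,u\rangle_t\le1$. The function $b\mapsto\ln L_t(bu)$ is quadratic with second derivative $-q$. On an interval of length $h$, it exceeds its larger endpoint value by at most $h^2q/8$.

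If $|b_0|\le1$, use the interval $[-1,1]$ and $e^{1/2}<2$. Otherwise use the grid interval containing $b_0$. Then $h^2q\le b_0^2q/H\le1$, both endpoints have modulus at least $4|b_0|/5$, and $e^{1/8}(5/4)^2<2$. In either case some $b\in\mathcal B$ satisfies $|b_0|^rL_t(b_0u)\le2|b|^rL_t(bu)$. □

The next lemma shows that, with high probability, only interference can stop the process.

**Lemma A.4.** *For every fixed support, $P_\mu\{\tau\le1,\ \max_iA_i(\tau)<1\}\le4\delta$.*

*Proof.* We exclude each of the other four causes outside an event of probability $\delta$. Throughout, $t\le\tau\wedge1$.

*The processes $H_i$.* Let $x=\ln(s/\delta)$. By (A.2), $M_i(t)\ge-\sqrt{2xH}$ for all $i$ and $t$ with probability at least $1-\delta$. Lemma A.3 and (A.3) give $L_t(\mu_i)\mu_i\mu_i^{\rm T}\preceq(4p/\lambda)C$. Together with (A.6), this yields
$$H_i'(t)\le\frac{4p}{\lambda L_t(\mu_i)}\le\frac{4ep}\lambda\exp\Big\{\sqrt{2xH}-\tfrac12H_i(t)\Big\}.$$
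Integrating, and using $p\ge2s/\delta$, $\lambda>4es/\delta$ and (3), we obtain
$$e^{H_i(t)/2}\le(1+2ep/\lambda)e^{\sqrt{2xH}}<(p\delta/s)e^{\sqrt{2xH}}=e^{H/2}.$$

*The total weight.* Let $h$ be predictable, with $\|h\|\le c$ up to time $\tau$. By (A.2) and (A.5), with probability at least $1-\delta$,
$$\int_0^th^{\rm T}dZ\le c\big\{\sqrt{3sH}+\sqrt{2\ln(1/\delta)}\big\}\le c\sqrt{\lambda G}\quad\text{for all }t. \tag{A.7}$$
For $h=\sum_aw_aC^{-1/2}\phi_a$, (A.4) allows $c=\sqrt{8\lambda G}$. Hence $\sum_aw_a\le(1+\sqrt8)\lambda G<4\lambda G$.

*The process $F$.* Let $f(w)=w\ln(4\lambda G/w)+w$ and $z_a=w_a/(4\lambda G)$. Itô's formula gives
$$0\le\sum_af(w_a(t))=\lambda G\{\ln(4pG)+1\}+\int_0^th^{\rm T}dZ-\tfrac12F(t),$$
where $h=\sum_aw_a\ln(1/z_a)C^{-1/2}\phi_a$. The constant term is at most $2\lambda G\ell$. There are $e^\ell$ numbers $z_a$, with sum at most one. Splitting at $z_a=e^{-2\ell}$ gives
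$$\sum_az_a\ln^2z_a\le4\ell^2(1+e^{-\ell})\le9\ell^2/2.$$
By (A.4), $\|h\|\le6\ell\sqrt{\lambda G}$. Now (A.7) gives $F(t)\le16\lambda G\ell<D/2$.

*Changes within a round.* We have $\|\phi_a\|\le2B$ and $\|\mu\|\le2sB$. Within one round, the drift of $\ln w_a$ therefore contributes at most $6sB^2/N<0.1$ in modulus. Its martingale part has quadratic variation at most $4B^2/N$. The probability that any of these martingale parts reaches $1/2$ in modulus is at most
$$2NpG\exp\{-N/(32B^2)\}\le\delta,$$
because $2NpG/\delta\le(pB)^8$ and $N/(32B^2)\ge12\ln(pB)$. Since $0.6<\ln2$, no weight doubles or halves. □

Only the next lemma uses the randomness of the support. Given any subset of the other indices, $J_i$ takes each value with probability at most $2/p$.

**Lemma A.5.** *There is a stopping time $\tau'\le\tau$ with $\Pr(\tau'\le1)\le7\delta$ and the following property. If $f_t(1),\ldots,f_t(p)$ are nonnegative $\mathcal F_t$-measurable functions of the path with sum at most one, then*
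$${\rm E}\Big[1\{t<\tau'\}\,\frac{p\,f_t(J_i)}{L_t(\mu_i)}\Big]\le4e,\qquad1\le i\le s. \tag{A.8}$$

*Proof under (C4a).* Take $\tau'=\tau$. Fix $i$ and condition on the other indices, which fixes $\nu=\mu-\mu_i$. Let $\mu^{(j)}$ and $\tau^{(j)}$ denote $\mu_i$ and $\tau$ when $J_i=j$. For $t<\tau^{(j)}$, the density (A.1) with $x=\mu^{(j)}$ is at most $eL_t(\mu^{(j)})$. For nonnegative $\mathcal F_t$-measurable $\Phi_j$, the conditional expectation thus satisfies
$${\rm E}\big[1\{t<\tau\}\Phi_{J_i}\big]\le\frac{2e}p\,{\rm E}_\nu\sum_j1\{t<\tau^{(j)}\}L_t(\mu^{(j)})\Phi_j .$$
This implies (A.8).

Next take $\Phi_j=(\nu^{\rm T}C^{-1}\mu^{(j)})^2$. By Lemma A.3 and (A.3), the right side is at most
$$\frac{8e}\lambda\,{\rm E}_\nu\Big[1\{t<\max_j\tau^{(j)}\}\,\nu^{\rm T}C^{-1}\nu\Big].$$
Inequality (A.5) holds path by path, so the integral of this bound over $[0,1]$ is at most $64esH/\lambda\le\delta/s$. By the Cauchy–Schwarz inequality, ${\rm E}A_i(\tau\wedge1)^2\le\delta/s$. Markov's inequality, a union bound and Lemma A.4 give $\Pr(\tau\le1)\le5\delta$.

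*Proof under (C4b).* The other effects now depend on $J_i$, so we average over them instead of conditioning. Let ${\rm E}_J$ average over the support with the path held fixed. For $S\subseteq\{1,\ldots,s\}$, put
$$\nu_S=\sum_{1\le l\le s,\ l\notin S}\mu_l,\qquad\Lambda_t^S=\frac{dP_{\mu_0+\nu_S}}{dP_{\mu_0}}\Big|_{\mathcal F_t},\qquad V_t^S={\rm E}_J\big(\Lambda^S_{t\wedge\tau}\mid J_S\big).$$
As $S$ and the value of $J_S=(J_i)_{i\in S}$ vary, we obtain at most $(p+1)^s$ processes $V^S$. Each is a continuous $P_{\mu_0}$-martingale starting at one. Let $\tau_1$ be the first time that any of them reaches 2, and put $\tau'=\tau\wedge\tau_1$. Note that $\tau_1$ depends on the path only.

By (A.1), $\Lambda_t^S\le e\Lambda_t^{S\cup\{i\}}L_t(\mu_i)$ for $i\notin S$ and $t\le\tau$. Let $T$ be disjoint from $S$, and let $\Phi\ge0$ depend only on the path and $J_T$. Conditioning on $J_{S\cup T}$ gives, for $t<\tau_1$,
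$${\rm E}_J\Big[1\{t<\tau\}\frac{\Lambda_t^S\,\Phi(J_T)}{\prod_{i\in T}L_t(\mu_i)}\ \Big|\ J_S\Big]\le2\Big(\frac{2e}p\Big)^{|T|}\sum_{j_T}\Phi(j_T). \tag{A.9}$$

We first bound the probability that $\tau_1$ occurs. Under $P_{\mu_0}$ we have $dV^S=h^{\rm T}dW$, where
$$h={\rm E}_J\big(1\{t<\tau\}\Lambda_t^SC^{-1/2}\nu_S\mid J_S\big).$$
For a unit vector $z$, split $h^{\rm T}z$ over $i\notin S$. Apply Lemma A.3 with $r=1$, then (A.9) with $T=\{i\}$, and then (A.4). For $t<\tau_1$ this gives
$$\|h\|\le s\cdot\frac{4e}p\cdot\frac{2p}\lambda\sqrt{8\lambda G},\qquad\text{so}\quad\|h\|^2\le3800s^2G/\lambda .$$
By (A.2) and (4), $P_{\mu_0}(\tau_1\le1)\le(p+1)^se^{-s\ell/\delta}\le\delta$. Changing the measure at time $\tau_1$, we get
$$\Pr(\tau_1\le\tau\wedge1)\le{\rm E}_{\mu_0}\big[1\{\tau_1\le1\}V_{\tau_1}^\emptyset\big]\le2\delta .$$

Now take $S=\emptyset$ in (A.9), multiply by $1\{t<\tau_1\wedge\tau_0\}$ and integrate against $P_{\mu_0}$. The choice $T=\{i\}$ and $\Phi=pf_t$ proves (A.8). For distinct $i,l\ge1$, take $T=\{i,l\}$ and use Lemma A.3 twice:
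$${\rm E}\big[1\{t<\tau'\}(\mu_i^{\rm T}C^{-1}\mu_l)^2\big]\le\frac{32e^2}{\lambda^2}{\rm E}_{\mu_0}\Big[1\{t<\tau_0\}\sum_{a,a'}w_aw_{a'}(\phi_a^{\rm T}C^{-1}\phi_{a'})^2\Big].$$
By (A.3), the double sum is at most $2F'(t)$. The integral of the right side over $[0,1]$ is therefore at most $32e^2D/\lambda^2\le\delta/s^3$. For $l=0$, the choice $T=\{i\}$ gives in the same way the bound $16e\|\mu_0\|^2/\lambda\le\delta/s^3$.

Since $A_i$ is a sum of $s$ integrals, the Cauchy–Schwarz inequality gives ${\rm E}A_i(\tau'\wedge1)^2\le\delta/s$. Together with Lemma A.4, this shows that $\Pr(\tau'\le1)\le2\delta+\delta+4\delta$. □

### Appendix 2. Proof of Theorem 3.1

We may assume that $\beta_*=\beta_{\rm scr}(d,m)$ is finite. By (4), $m$ exceeds each of $440s/\delta$, $3(H+1)s/\delta$ and $8G$. Define
$$\theta_j(t)=2\beta_*^2\,\tilde x_j^{\rm T}C^{-1}\tilde x_j/\sigma^2,\qquad\Psi_i(t)=\ln\{p/L_t(\mu_i)\},\qquad \Delta_i(t)=H_i(1)-H_i(t).$$
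We bound $\theta_{J_i}$ below in terms of $\Psi_i$, and $\Psi_i$ below in terms of $\Delta_i$. This forces $\Delta_i$ to decay exponentially.

Call $t$ *regular* if ${\rm tr}(I-C^{-1})\le8D$. At a regular time, Lemmas A.1 and A.2 give $\sum_je^{-\theta_j}\le5m$. Apply (A.8) to $f_t(j)=1\{t\text{ regular}\}e^{-\theta_j}/(5m)$, integrate over $t$ and use Markov's inequality. With probability at least $1-\delta$, for all $i$,
$$\int_0^11\{t<\tau',\ t\text{ regular}\}\,e^{\Psi_i-\theta_{J_i}}dt\le55ms/\delta\le m^2/8. \tag{A.10}$$

We also need a bound on the increments of $M_i$. Write $M_i=\bar W\circ H_i$ for a scalar Brownian motion $\bar W$, and put $\xi(u)=\bar W(u)+u/4$. The process $e^{-\xi/2}$ is a martingale, and $e^{\xi/2}$ is a submartingale with ${\rm E}e^{\xi(1)/2}<2$. For each integer $0\le k\le H$, Doob's inequality gives
$$P\Big\{\inf_{u\ge k}\xi(u)\le\xi(k)-2\ln m\Big\}\le\frac1m,\qquad P\Big\{\sup_{k\le u\le k+1}\xi(u)\ge\xi(k)+2\ln m\Big\}\le\frac2m .$$
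Take a union bound over $k$ and $i$. With probability at least $1-\delta$, whenever $H_i(1)\le H$,
$$M_i(1)-M_i(t)\ge-\tfrac14\Delta_i(t)-4\ln m\quad\text{for all }t. \tag{A.11}$$

Now work on the event that $\tau'=\infty$ and (A.10)–(A.11) hold. It has probability at least $1-9\delta$.

By (A.3), the times that are not regular have measure at most $1/8$. By (A.10), so do the regular times at which $\Psi_i-\theta_{J_i}>2\ln m$. Hence
$$\theta_{J_i}(t)\ge\Psi_i(t)-2\ln m$$
on a set $\mathcal I_i\subset[0,1/2]$ of measure at least $1/4$.

Lemma A.3 with $r=0$ gives $L_1(\mu_i)\le8pG$, so $\Psi_i(1)\ge-\ln m$. By (A.6), (A.11) and $A_i(1)\le1$,
$$\Psi_i(t)\ge\Psi_i(1)+\tfrac14\Delta_i(t)-1-4\ln m\ge\tfrac14\Delta_i(t)-6\ln m .$$

Suppose that $\gamma_i^2\ge K\beta_*^2$. For almost every $t\in\mathcal I_i$,
$$-\Delta_i'(t)=H_i'(t)\ge\frac K2\theta_{J_i}(t)\ge\frac K8\{\Delta_i(t)-32\ln m\}.$$
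The function $\Delta_i$ is nonincreasing and $\Delta_i(0)\le H$. Grönwall's inequality and $K\ge32\ln H$ give
$$\Delta_i(1/2)\le32\ln m+He^{-K/32}\le33\ln m .$$
Since $\Delta_i(1/2)=\gamma_i^2R_{J_i}/(2\sigma^2)$, it follows that $2\beta_*^2R_{J_i}/\sigma^2\le132K^{-1}\ln m$.

Finally, choose one of the last $N/2$ rounds uniformly and draw a model from Lemma A.1. By (A.3), its mean size is at most $2D\le d/2$. Lemma A.2 gives $\sum_j\exp(-2\beta_*^2R_j/\sigma^2)\le5m$. Each $j$ with $R_j\le R_{J_i}$ contributes at least $m^{-132/K}$ to this sum, so there are at most $5m^{1+132/K}$ such indices. □

### Appendix 3. Proof of Theorem 3.2

Work on the event $\tau=\infty$, which has probability at least $1-7\delta$, and hold the run of SPR fixed. Choose one of the $N$ rounds uniformly and draw $\mathcal M$ from Lemma A.1. Then
$$P(j\in\mathcal M)=\pi_j,\qquad {\rm E}|\mathcal M|=\sum_j\pi_j\le D,\qquad {\rm E}\,Q_{\mathcal M}=\int_0^1C^{-1}dt .$$
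In particular, at most $D/\epsilon=m$ indices have $\pi_j\ge\epsilon$.

Suppose that $j=J_i$ and $\pi_j<\epsilon$. By Markov's inequality, $P(j\notin\mathcal M,\ |\mathcal M|\le m)\ge1-2\epsilon$. Hence
$$(1-2\epsilon)\beta_j^2\rho_j(m)^2\le\beta_j^2\,{\rm E}\|Q_{\mathcal M}\tilde x_j\|^2=\sigma^2H_i(1)<\sigma^2H .$$
Thus $j$ does not satisfy (5). □

### Appendix 4. Proof of Theorem 3.3

Condition on $\beta$ and $\mathcal M$, and suppose that $\mathcal M_{\mathcal T}\subseteq\mathcal M$. For $j\in\mathcal M$, let $r_j=\|Q_{\mathcal M\setminus\{j\}}\tilde x_j\|$. Let $e_j$ be the unit vector along this residual, or zero if $r_j=0$. The deletion statistic equals $(e_j^{\rm T}Y'')^2$.

The difference $e_j^{\rm T}Y''-\beta_jr_j$ is normal, with mean at most $\sigma$ in modulus and variance at most $\sigma^2/\alpha$. With probability at least $1-\delta$, all these differences are at most $\kappa$ in modulus. Then $\widehat{\mathcal M}=\mathcal M_{\mathcal T}$, provided that $|\beta_j|r_j>2\kappa$ for every relevant $j$. It remains to check this inequality and the inclusion $\mathcal M_{\mathcal T}\subseteq\mathcal M$.

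For (i), note that $\beta_{\rm scr}(d,d)\le\beta_{\rm sel}(14d)$, and that passing to $Y'$ multiplies the benchmark by $\sqrt2$. Apply Theorem 3.1 with $m=d$ and $K=132\ln d$. Outside an event of probability $9\delta$, every relevant predictor has rank at most $5ed<14d$. Since $|\mathcal M|\le14d$ and $28/\delta\le d$, Lemma A.2(2) gives
$$|\beta_j|r_j\ge17\sigma\sqrt{\ln d}>2\sigma\big(1+2\sqrt{2\ln d}\big)\ge2\kappa .$$

For (ii), note that $(1-\epsilon)(1-2\epsilon)\ge1-3\epsilon$. Theorem 3.2, applied to $Y'$, gives $\mathcal M_{\mathcal T}\subseteq\mathcal M$ and $|\mathcal M|\le m$ outside an event of probability $7\delta$. Since $r_j\ge\rho_j(m)$ and $H>16$,
$$|\beta_j|r_j\ge\sigma\sqrt H>\sigma\big(2+\tfrac12\sqrt H\big)\ge2\kappa .$$
This proves both parts. □
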